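# On the Undecidability of Strict Motivation in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

When can every agent in a game have a real reason for what it does? Pfeffer and Gal use four patterns of paths in a Multi-Agent Influence Diagram (MAID) to describe the decisions that an agent can care about, against opponents who need not play optimally. This paper asks what happens in equilibrium. Given only the graph, can one choose finite domains, probabilities and utilities so that in some equilibrium every agent strictly prefers the action it takes? We prove that this is undecidable. The result holds for strict Nash equilibria. It also holds if strict preferences are required only on the path of play, provided that they survive every consistent interpretation of unexpected observations. It holds even when each node has at most five parents, all agents but one are known to be able to have strict reasons, and the remaining agent has a single reasoning pattern. That pattern can be any one of manipulation, signaling and revealing/denying.

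## Introduction

When can every agent in a game have a real reason for what it does? Pfeffer and Gal (2007) studied a close relative of this question. They identified four reasoning patterns, called direct effect, manipulation, signaling and revealing/denying, and used them to characterize the decisions that an agent can be made to care about. In their result the other agents play well-distinguishing (WD) strategies. These make no pointless distinctions, but they need not be optimal. So Alice's reason for signaling to Bob may rest on behavior that the other agents have no reason to adopt.

There are several reasons to ask for more. One is explanation. An account of Alice's action that appeals to Bob's response is incomplete until we know why Bob responds that way, and so on through the game. A second is knowledge engineering. A designer who draws the paths for signaling would like to know that some choice of numbers makes signaling happen. A third is stability. The asymptotically stable profiles of the multi-population replicator dynamics are exactly the strict Nash equilibria (Ritzberger & Weibull 1995), in which every agent loses by any change of strategy.

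One might expect the answer to be a longer list of patterns. The four patterns can be found in polynomial time (Antos & Pfeffer 2008). There are also graphical criteria for strategic relevance (Koller & Milch 2001; Hammond et al. 2023), for ignorable observations (Milch & Koller 2008), for single-decision incentives (Everitt et al. 2021), and for value of information in soluble diagrams (van Merwijk, Carey, & Everitt 2022).

We show that here no decidable list exists. It is undecidable whether a MAID graph has a strict equilibrium for some choice of finite domains, probabilities and utilities. Strictness requires every observation to occur, which may seem too demanding. We therefore introduce *well-motivated* equilibria, which allow unreached observations as long as nobody's reason depends on how those observations would be interpreted. Our reduction produces graphs that either admit a strict equilibrium or admit no well-motivated one, so it covers every solution concept between the two. It works for each of the three indirect patterns separately.

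Undecidability is known for equilibria of games of infinite duration (Ummels & Wojtczak 2011). In our games each agent moves once, and the difficulty comes from quantifying over the parameters. The closest earlier results are the undecidability of entropic matroid representation (Kühne & Yashfe 2022), of network coding and conditional independence implication (Li 2022), and of bijectivity of term maps (Riis 2026). Like them, we start from a word problem for finite groups, and we borrow Kühne and Yashfe's encoding of a presentation. In those problems the constraints on the variables are part of the input. A MAID graph offers no way to state such constraints, and any utilities at all may be chosen. Our main task is to show that the need for a strict reason imposes them anyway.

## Preliminaries

A *MAID graph* is a directed acyclic graph with chance, decision and utility nodes, in which utility nodes have no children (Koller & Milch 2001). Each agent has one decision. We name the agent after its decision node $D$. In our graphs it has a single utility node $U_D$.

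*Parameter values* consist of a finite domain with at least two elements for each chance and decision node, a conditional probability distribution for each chance node, and a real function of the parents for each utility node. Note that the domains are among the things to be chosen.

An *observation* of $D$ is an assignment $q$ to its parents. A strategy gives a distribution over actions for each observation, and a profile $\sigma$ of strategies defines a joint distribution $P^\sigma$. An observation is *reached* under $\sigma$ if it has positive probability. It is *possible* if it is reached under a fully mixed profile. For reached $q$, we write $\mathrm{EU}^\sigma[D \mid \mathrm{Do}(d), q]$ for the expected utility of taking action $d$ at $q$.

We recall the four patterns, using blocking in the sense of d-separation. Agent $A$ has a *direct effect* if some directed path from $A$ to $U_A$ meets no other decision. The three indirect patterns each require a second agent $B$, a directed path from $A$ to $B$ with no decision in its interior, and a directed path from $B$ to $U_A$. Let $W$ be the set of parents of $B$ other than $A$ and its descendants. The patterns differ in a third path, from $A$ to $U_B$.

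- In *manipulation*, this path is directed and avoids $B$.
- In *signaling*, it begins with an edge into $A$ and is not blocked by $\{B\}\cup W$. In addition, its first fork has a path to $U_A$ that is not blocked by $A$ together with the parents of $A$ other than the fork and its descendants.
- In *revealing/denying*, it begins with an edge out of $A$, is not directed, and is not blocked by $\{B\}\cup W$.

A decision is *effective* if one of the patterns holds for it. The decisions used along the paths must themselves be effective, and one takes the largest self-consistent set. In our graphs every decision will be effective, so this proviso is automatic.

A strategy is *WD with respect to* a set of profiles if two conditions hold. First, whenever it treats two observations differently, some action has different expected utilities at the two, against some profile in the set. Second, whenever it gives two actions different probabilities at an observation, they have different expected utilities there, against some profile in the set. We do not let an undefined expectation witness a difference. Starting from all strategies and iterating this restriction gives the WD strategies.

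## Strict Reasons

We begin with an example. Alice moves first and Bob sees her move. Alice's payoff is listed first.

| | Bob: Left | Bob: Right |
|---|---|---|
| Alice: Up | (1,1) | (0,0) |
| Alice: Down | (1,0) | (0,1) |

Alice plays Up in order to make Bob play Left. This is manipulation. Down is never played, but there is no doubt about how Bob would answer it, so her reason is a solid one.

Now put Carol between them. Carol sees Alice's move and wants to report it correctly. Bob hears only the report, and his payoffs are unchanged. Suppose Alice always plays Up, and Bob one day hears "Down". He may conclude that Alice deviated, or he may conclude that Carol slipped. In the second case he still plays Left, and Alice loses nothing by deviating. Her reason now depends on how Bob interprets a surprise. Bagwell (1995) found a similar effect with noisy observation. For Alice's reason to be solid, she must sometimes play Down, on occasions that Bob cannot predict.

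So strict reasons call for variety. They also limit it, because a fully informed agent with strict preferences can vary its action only when something it cares about varies. In a large game these two demands conflict, and meeting both becomes a problem of combinatorial design. We now make precise what a solid reason is.

**Definition 1:** A profile is a *strict equilibrium* if each agent's strategy is its unique best response. Equivalently, every observation is reached, and at each one the agent takes the unique action of highest expected utility. ∎

This is what the WD conditions become when a pure equilibrium has to justify itself.

**Proposition 2:** *A pure Nash equilibrium $\sigma$ is WD with respect to $\{\sigma\}$ if and only if it is strict. Every strict equilibrium is WD.*

**Proof:** At every observation, a pure strategy distinguishes the chosen action from all others. If $\sigma$ is WD with respect to $\{\sigma\}$, then every observation is reached and no other action ties with the chosen one. Hence $\sigma$ is strict.

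Conversely, strictness gives the second WD condition at once. It gives the first because observations with different unique best actions have different vectors of expected utilities. Since $\sigma$ is its own witness, it survives every round of the iteration. ∎

The two-agent example has no strict equilibrium, because Bob's answer to Down is never used. The next definition admits it. We use the consistent beliefs of Kreps and Wilson (1982).

**Definition 3:** A profile $\tau$ is a *completion* of $\sigma$ if the following hold.

1. It agrees with $\sigma$ at all reached observations.
2. There are fully mixed profiles $\tau^n\to\tau$ such that, for each possible observation $q$ of each decision $D$, the distributions $P^{\tau^n}(\cdot\mid q)$ on the non-descendants of $D$ converge. The limit is the *belief* at $q$.
3. At each possible but unreached observation, $\tau$ uses only actions that are optimal given the belief and subsequent play according to $\tau$.

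A profile $\sigma$ is a *well-motivated (WM) equilibrium* if it is a completion of itself, and at each reached observation $q$ of each decision $D$ it prescribes a single action $d$ with

$$\mathrm{EU}^\tau[D\mid \mathrm{Do}(d),q]>\mathrm{EU}^\tau[D\mid \mathrm{Do}(d'),q]$$

for all $d'\ne d$ and all completions $\tau$. ∎

A WM equilibrium is thus a sequential equilibrium whose strict preferences survive every consistent and rational reaction to surprises. Every strict equilibrium is WM, since it is its own only completion.

## From Equilibria to Designs

Let $X$ and the members of a set $T$ be functions on a finite set $\Omega$ of *states*. We say that $X$ is a *function of* $T$ if states that agree on $T$ agree on $X$. The set $T$ is *free* if every combination of values from the ranges of its members occurs at some state.

**Definition 4:** A *specification* $\mathcal S$ consists of a finite set of *senders*, a set $N(X)$ of other senders for each sender $X$, and a family $\mathcal F$ of sets of senders that covers all the senders. A *solution* makes each sender a non-constant function on a common finite state set, so that each $X$ is a function of $N(X)$ and each set in $\mathcal F$ is free. ∎

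We build a MAID graph $G(\mathcal S)$ as follows. There is one chance node $S$, which has no parents. Each sender is a decision whose only parent is $S$.

For a sender $X$, put $T_1=\emptyset$, and let $T_2,\dots,T_m$ be the sets $F\setminus\{X\}$ with $X\in F\in\mathcal F$. Note that $m\ge 2$. The sender has its own chain of decisions $R_1,\dots,R_m$, called *relays*. Writing $R_0=X$, the remaining edges are:

- $R_k$ observes $R_{k-1}$ and $T_k$.
- $U_{R_k}$ has parents $R_k$ and $X$.
- $U_X$ has parents $R_m$ and $N(X)$.

Each relay is in Carol's position. It cares about the sender's action and hears about it from its predecessor. It also overhears some other senders.

Later we will attach Alice and Bob to this graph. An *extension* of $G(\mathcal S)$ adds zero or more nodes, none of them a parent of an old node. Each new decision must either have no parents other than $S$, or have a utility node whose parents are only that decision and senders.

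An *error* is a triple $(D,q,d)$, where $q$ is a reached observation of $D$ and $d$ is an action not prescribed there. The next lemma lets the agents blame a surprise on an error of our choice.

**Lemma 5:** *Let $\sigma$ be a WM equilibrium of an extension of $G(\mathcal S)$, and let $(D,q,d)$ be an error. Then $\sigma$ has a pure completion $\tau$ with the following property. Let $\tau'$ be $\tau$ changed so that $D$ plays $d$ at $q$. At every unreached observation that has positive probability under $\tau'$, the belief is obtained by conditioning $P^{\tau'}$. Ties at unreached observations may be broken in any way.*

**Proof:** For a pure profile $\tau$, let $\tau^\varepsilon$ give probability $\varepsilon^2$ to each action that $\tau$ does not choose, except that $d$ gets probability $\varepsilon$ at $q$. Conditional probabilities under $\tau^\varepsilon$ are bounded rational functions of $\varepsilon$, so they converge as $\varepsilon\to0$.

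We define $\tau$ one decision at a time, in a topological order with the senders first. It copies $\sigma$ at reached observations and is arbitrary at impossible ones. A decision with a possible but unreached observation has a parent other than $S$, so its utility depends only on its own action and the senders. Its limiting belief about the senders depends only on strategies that are already defined. We let it take any best action for that belief. This gives a completion.

Finally,

$$P^{\tau^\varepsilon}=(1-\varepsilon)P^\tau+\varepsilon P^{\tau'}+O(\varepsilon^2).$$

The first term vanishes on unreached observations, so their beliefs are as claimed. ∎

We say that such a completion *blames* the error.

**Lemma 6:** *Let $\mathcal S$ be a specification.*

1. *Every solution is the senders' play in a strict equilibrium of $G(\mathcal S)$, for some parameter values.*
2. *In a WM equilibrium of any extension of $G(\mathcal S)$, with any parameter values, the senders use all their actions, and their strategies form a solution on the support of $S$.*

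**Proof:** For part 1, make $S$ uniform on the states. Give each sender and its relays the sender's range as their action set. Pay a relay 1 if it matches its sender. Pay $X$ the amount 1 if $R_m$ equals the value of $X$ determined by $N(X)$. All other payoffs are 0. Let the senders follow the solution, and let each relay copy its predecessor. Every observation is reached, because the sets in $\mathcal F$ are free. At each observation the prescribed action earns 1 and every other action earns 0.

For part 2, the senders are functions on the support of $S$, whose elements we call states. Fix a sender $X$ with relays $R_1,\dots,R_m$. We will use the following fact repeatedly.

(∗) *In no completion can $X$, by switching actions at a state $s$, make one of its relays take the action that this relay takes at $s$ in equilibrium.*

If it could, the later relays would make their equilibrium observations. Then $R_m$ and $U_X$ would be unchanged, contradicting the strict preference of $X$.

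Call an action of $X$ *used* if it is taken at some state. We prove the following by induction on $k$.

(i) For each used $a$, the utility of $R_k$ given $X=a$ has a unique maximizer $b_k(a)$, and $R_k=b_k(X)$ at every state.

(ii) For each used $a$ and each state $s$, the pair $(X,T_k)$ takes the value $(a,T_k(s))$ at some state.

(iii) The map $b_k$ is injective on used actions.

Let $b_0$ be the identity. Since $b_{k-1}$ is injective, every reached observation of $R_k$ reveals $X$. The strict preference of $R_k$ then gives (i).

Statement (ii) is trivial for $k=1$. Let $k\ge2$, and suppose it fails for $a$ and $s$. If $X$ switches to $a$ at $s$, then by induction the first $k-1$ relays all make reached observations, and $R_{k-1}$ plays $r=b_{k-1}(a)$. The observation $(r,T_k(s))$ of $R_k$ is unreached, because $b_{k-1}$ is injective.

Let $q$ be the equilibrium observation of $R_{k-1}$ at $s$, and take a completion that blames the error $(R_{k-1},q,r)$. On seeing $(r,T_k(s))$, relay $R_k$ is certain that its predecessor observed $q$. Since $q$ reveals $X$, it is certain that $X=X(s)$, and it plays $b_k(X(s))$. This contradicts (∗) and proves (ii).

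By (ii), a switch to a used action $a$ makes $R_k$ play $b_k(a)$ at any state. Now (∗) gives (iii), and the induction is complete.

Next suppose that some action $a$ is unused. Let $r$ be a best action for $R_1$ given $X=a$. Since $R_1$ sees $X$, Lemma 5 lets us have it answer $a$ with $r$. If $r=b_1(a')$ for a used $a'$, then (∗) fails at a state where $X=a'$. Otherwise, take any state $s$. The observation $(r,T_2(s))$ of $R_2$ is unreached. In a completion that blames the error $(R_1,X(s),r)$, relay $R_2$ answers it with $b_2(X(s))$, and (∗) fails again. So all actions are used, and $X$ is non-constant.

At a state $s$, action $a$ therefore pays $X$ an amount determined by $b_m(a)$ and the values of $N(X)$ at $s$. The unique best action is $X(s)$, so $X$ is a function of $N(X)$.

Finally, let $F\in\mathcal F$. By (ii), in any combination of values of $F$ that occurs, we can replace any one coordinate by any value and obtain another combination that occurs. Hence $F$ is free. ∎

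Small specifications already behave in surprising ways. Take $k\ge4$ senders $X_i$, indexed modulo $k$. Let $N(X_i)=\{X_{i+1},X_{i+2}\}$, and require every pair to be free. Going backward around the cycle, every sender is a function of $X_1$ and $X_2$. So solutions with $n$ values per sender correspond to orthogonal arrays with $k$ columns and $n^2$ rows, that is, to $k-2$ mutually orthogonal Latin squares of order $n$. For $k=4$, the graph admits a WM equilibrium with $n$ actions per sender for every $n\ge2$ except 2 and 6 (Tarry 1900; Bose, Shrikhande, & Parker 1960).

## From Designs to Groups

A word in the generators of a group *survives* if it has a nontrivial image in some finite quotient. We use the following theorem of Slobodskoi (1981), in the form given by Bridson and Wilton (2015, Theorem 2.1): *there is a finitely presented group whose set of surviving words is recursively enumerable but not recursive.*

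Given a finite presentation of a group $\Gamma$ and a word $w$, we first compute a presentation of $\Gamma$ with these properties:

- The word $w$ is a generator, and there is a generator $e$ with the relation $e=1$.
- All other relators are products of three generators, and $eee$ is one of them.
- Each generator $g$ has a partner $\bar g$ such that $g\bar g e$ and $ge\bar g$ are relators.

To do this, add generators for $w$, for inverses and for prefixes of long relators, and pad short relators with $e$.

Following Kühne and Yashfe (2022), we arrange the generators around a triangle. There are three *hubs* $H_i$, indexed modulo 3, and a *link* $L_{g,i}$ for each generator $g$ and each $i$. Each relator $gg'g''$ and each $i$ give a *face* $(L_{g,i},L_{g',i+1},L_{g'',i+2})$. There are at least three faces. Number them cyclically from 0, and write face $j$ as $(L_j^1,L_j^2,L_j^3)$.

We would like the third link of every face to be a function of the first two. We cannot simply require this. A sender has only one set $N(X)$, as in a guessing game (Riis 2007), while a link lies on many faces. We therefore give each face two extra senders $M_j$ and $K_j$, in the spirit of a gadget of Dougherty and Zeger (2006). We also add one checksum sender $C$. Each sender is assigned a *block*:

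| Sender | Block |
|---|---|
| $L_{g,i}$ | $\{L_{g,i},H_i,H_{i+1}\}$ |
| $M_j$ | $\{M_j,K_j,K_{j+1},L_j^1,L_j^2\}$ |
| $K_j$ | $\{M_j,K_j,K_{j+1},L_j^3\}$ |
| $C,H_0,H_1,H_2$ | $\{C,H_0,H_1,H_2,K_0\}$ |

Let $N(X)$ be the block of $X$ with $X$ removed. Let $\mathcal F$ contain every set obtained by removing one member from a block, together with the sets $\{H_0,H_1,H_2,K_j,K_{j+1}\}$. Call this specification $\mathcal S_w$, and put

$$Y=L_{w,0},\qquad Z=L_{e,0}.$$

**Lemma 7:** *In every solution of $\mathcal S_w$, all senders take the same number $n$ of values. If $Y$ is not a function of $Z$, then $w$ has a nontrivial image under some homomorphism from $\Gamma$ to the symmetric group on $n$ points.*

**Proof:** Write $|X|$ for the number of values of $X$, and let $X'\in N(X)$. The block of $X$ without $X'$ is free. So if we fix the values of $N(X)\setminus\{X'\}$, the sender $X$ still takes all its values, and it is then a function of $X'$. Hence $|X|\le|X'|$.

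Draw an arc from each $X$ to each member of $N(X)$. From $H_0$ we can reach the other hubs, $C$, every $K_j$, every $M_j$, and every link, since each link lies on a face. From every sender we can reach $H_0$. So all senders take the same number $n$ of values.

A block with $p$ members takes exactly $n^{p-1}$ combinations of values, because $N(X)$ is free and determines $X$. Any $p-1$ of its members are free, so they already take that many combinations. It follows that *every* member of a block is a function of the others.

We claim that $L_j^3$ is a function of $L_j^1$ and $L_j^2$. Let states $s$ and $s'$ agree on the latter two. The set $\{H_0,H_1,H_2,K_j,K_{j+1}\}$ is free. So there are states $t$ and $t'$ that agree with each other on $K_j$ and $K_{j+1}$, and whose hubs agree with those of $s$ and $s'$ respectively. Links are functions of hubs, so $t$ and $t'$ have the same links as $s$ and $s'$ respectively. By the block of $M_j$, they agree on $M_j$. By the block of $K_j$, they then agree on $L_j^3$. This proves the claim.

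Now fix a state $s$. Any two of $L_{g,i}$, $H_i$ and $H_{i+1}$ are free and determine the third. So there is a bijection $\pi_{g,i}$ from the range of $H_i$ to that of $H_{i+1}$, which we write on the right, such that for all states $t$,

$$L_{g,i}(t)=L_{g,i}(s)\iff H_{i+1}(t)=H_i(t)\,\pi_{g,i}.$$

Consider a face $(L_{g,i},L_{g',i+1},L_{g'',i+2})$ and a value $h$ of $H_i$. The hubs are free, so there is a state at which $H_i$, $H_{i+1}$ and $H_{i+2}$ equal $h$, $h\pi_{g,i}$ and $h\pi_{g,i}\pi_{g',i+1}$. This state agrees with $s$ on the first two links of the face, and hence on the third. Therefore

$$\pi_{g,i}\,\pi_{g',i+1}\,\pi_{g'',i+2}=\mathrm{id}.$$

The relator $eee$ lets us identify the three ranges so that every $\pi_{e,i}$ is the identity. The relators $g\bar ge$ and $ge\bar g$ then give $\pi_{\bar g,i+1}=\pi_{g,i}^{-1}=\pi_{\bar g,i+2}$ for all $i$. So $\pi_{g,i}$ does not depend on $i$, and $g\mapsto\pi_{g,0}$ defines a homomorphism from $\Gamma$ to the symmetric group.

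If $Y$ is not a function of $Z$, choose $s$ so that some state $t$ agrees with it on $Z$ but not on $Y$. Then $H_0(t)\pi_{e,0}=H_1(t)\neq H_0(t)\pi_{w,0}$. Hence $\pi_{w,0}$ is not the identity. ∎

**Lemma 8:** *The specification $\mathcal S_w$ always has a solution. If $w$ survives, it has a solution in which some function $\beta$ of $Y$ and $Z$ is a fair bit independent of $Z$, under the uniform distribution on states.*

**Proof:** Let $Q$ be any finite quotient of $\Gamma$, possibly trivial. Let $V=\mathbb F_2[Q]$, on which $\Gamma$ acts by right multiplication. A state assigns arbitrary vectors in $V$ to the hubs and to the $K_j$. Define

$$L_{g,i}=H_{i+1}+H_i\,g,\qquad M_j=K_j+K_{j+1}+L_j^3,\qquad C=H_0+H_1+H_2+K_0.$$

If face $j$ comes from the relator $gg'g''$ and the index $i$, then

$$L_j^1\,g'g''+L_j^2\,g''+L_j^3=H_i\,gg'g''+H_i=0.$$

So each block satisfies a linear equation in which every member has an invertible coefficient.

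The sets $\{H_i,H_{i+1}\}$, $\{K_j,K_{j+1},L_j^1,L_j^2\}$, $\{K_j,K_{j+1},L_j^3\}$ and $\{H_0,H_1,H_2,K_0\}$ take all possible values. For the second set, fix the first hub of the face and solve for the other two hubs. Each block therefore ranges over all solutions of its equation. Removing any one member leaves a free set that determines that member. The remaining sets in $\mathcal F$ are free by construction, so we have a solution.

If $w$ survives, choose $Q$ so that $w\ne1$ in $Q$. Then $Y+Z=H_0w+H_0$ is a nonzero linear function of $H_0$. Choose a linear map $\lambda:V\to\mathbb F_2$ that does not vanish on its image, and put $\beta=\lambda(Y+Z)$. This is a fair bit determined by $H_0$, and $H_0$ is independent of $Z=H_1+H_0$. ∎

## Motivation in Equilibrium

We can now bring in Alice and Bob. Bob will know $Z$, and Alice will be able to influence him only if there is something left for him to learn about $Y$.

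**Theorem 9:** *Fix one of the patterns manipulation, signaling and revealing/denying. From a finite presentation of a group $\Gamma$ and a word $w$, one can compute a MAID graph with at most five parents per node, and with a distinguished agent Alice, such that the following hold.*

*(a) Every decision is effective, and the chosen pattern is the only one that holds for Alice.*

*(b) For some parameter values there is a Nash equilibrium in which every agent other than Alice plays its unique best response.*

*(c) If $w$ survives, then for some parameter values there is a strict equilibrium.*

*(d) If there is a WM equilibrium for any parameter values, then $w$ survives. More precisely, $w$ has a nontrivial image in the symmetric group on $n$ points, where $n$ is the number of actions of one of the agents.*

**Proof:** Write $A$ for Alice and $B$ for Bob. The three graphs are as follows.

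- *Manipulation.* Add $A$ to $\mathcal S_w$ as a new sender with $N(A)=\{Y,Z\}$, and add $\{A,Z\}$ to $\mathcal F$. Take the graph of the enlarged specification. Bob is Alice's first relay.
- *Signaling.* Extend $G(\mathcal S_w)$. Alice observes $S$, and Bob observes $A$ and $Z$. Both $U_A$ and $U_B$ have parents $B$, $Y$ and $Z$.
- *Revealing/denying.* Extend $G(\mathcal S_w)$. Alice observes nothing. A new chance node $E$ has parents $A$, $Y$ and $Z$, and Bob observes $E$ and $Z$. The only parent of $U_A$ is $B$, and $U_B$ has parents $B$, $Y$ and $Z$.

Blocks and members of $\mathcal F$ have at most five elements, so every node has at most five parents.

*Part (a).* Bob and all relays have a direct effect. Every sender $X$ manipulates its first relay, by the paths $X\to R_1\to\dots\to R_m\to U_X$ and $X\to U_{R_1}$. In all three graphs Alice has no direct effect, and every directed path from $A$ to $U_A$ has $B$ as its first further decision. So only Bob can be the second agent in a pattern for her.

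In the manipulation graph, every path from $A$ to $U_B$ other than the single edge ends with $B\to U_B$. It is therefore blocked at $B$, and neither of the other indirect patterns holds.

In the signaling graph $W=\{Z\}$. The paths $A\leftarrow S\to Y\to U_B$ and $S\to Y\to U_A$ give signaling. A path that begins with an edge out of $A$ begins with $A\to B$. It then either continues to a child of $B$ and is blocked at $B$, or continues to $Z$ and is blocked there. So neither manipulation nor revealing/denying holds.

In the third graph, again $W=\{Z\}$. The path $A\to E\leftarrow Y\to U_B$ gives revealing/denying, since $B$ is a child of $E$. Alice has no parents, and all directed paths from $A$ to $U_B$ pass through $B$. So neither signaling nor manipulation holds.

*Part (b).* Take any solution of $\mathcal S_w$ from Lemma 8, with the parameters and strategies of Lemma 6. Give Alice a constant utility and let her toss a fair coin. In the manipulation graph, pay the additional relays for matching their senders, and let them copy their predecessors. In the other two graphs give Bob a strictly dominant action, and let $E$, where present, be a fair coin. All observations are reached, and every agent except Alice has a unique best action at each one.

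*Part (c).* Take the solution and the bit $\beta$ of Lemma 8. For manipulation, setting $A=\beta$ solves the enlarged specification, and Lemma 6 applies.

In the other two graphs, use Lemma 6 for the senders and relays, and give Alice and Bob the actions 0 and 1. Pay Bob 1 if $B=\beta(Y,Z)$ and 0 otherwise.

For signaling, pay Alice the same as Bob. She announces $\beta$ and he repeats it. For revealing/denying, let $E=\beta(Y,Z)$ if $A=1$, let $E=0$ if $A=0$, and let $U_A=B$. Alice plays 1 and Bob repeats $E$. She earns $1/2$, and would earn 0 by switching.

In both cases all of Bob's observations are reached, because $\beta$ is a fair bit independent of $Z$. Both equilibria are strict.

*Part (d).* By Lemma 6, a WM equilibrium yields a solution of $\mathcal S_w$ in which the senders use all their actions. By Lemma 7, it suffices to show that $Y$ is not a function of $Z$. Suppose that $Y=f(Z)$.

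In the manipulation graph, Lemma 6 says that $A$ is a function of $Y$ and $Z$, and hence of $Z$. It also says that $A$ is non-constant and that $\{A,Z\}$ is free. This is impossible.

In the other two graphs, each reached observation of Bob tells him both $Y$ and $Z$. So for each value $z$ of $Z$ he has a unique best action $b(z)$ given $Y=f(z)$, and he plays $b(Z)$. Choose any error $(A,q,d)$ and a completion that blames it. Alice's error does not affect the senders. So whichever observation Bob makes after she plays $d$ at $q$, reached or not, he believes that $Y=f(Z)$ and plays $b(Z)$. Alice's utility depends only on $B$, $Y$ and $Z$, so $d$ ties with her equilibrium action. This contradicts the definition of a WM equilibrium. ∎

In a WM equilibrium Alice is motivated in the sense of Pfeffer and Gal. The theorem therefore also settles whether her motivation can be decided with respect to such equilibria.

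**Corollary 10:** *Fix an indirect pattern, and a solution concept that includes all strict equilibria and only WM equilibria. Call a MAID graph* realizable *if it has such an equilibrium for some parameter values.*

1. *Realizability is undecidable, even for graphs with at most five parents per node that satisfy (a) and (b).*
2. *The set of unrealizable graphs is not recursively enumerable.*
3. *No computable function of the number of nodes bounds the number of actions per agent needed to realize a realizable graph.*

**Proof:** Apply Theorem 9 to Slobodskoi's group. By (c) and (d), the graph is realizable exactly when $w$ survives, which gives part 1. The words that do not survive are not recursively enumerable, which gives part 2. Given a computable bound, we could decide whether $w$ survives by trying all homomorphisms into symmetric groups of degree up to that bound. This gives part 3. ∎

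By part 2, even an infinite list of obstructions must miss some unrealizable graph, if the list is sound and can be generated by a program. By the result of Ritzberger and Weibull quoted in the introduction, it is also undecidable whether a graph admits parameter values with an asymptotically stable profile under the multi-population replicator dynamics of its normal form.

## Conclusion

Whether a reasoning pattern is present can be read off the graph in polynomial time. We have shown that whether it can give an agent a strict reason, in an equilibrium where the other agents also have strict reasons, cannot be decided at all. This is so for manipulation, for signaling and for revealing/denying. The cause is that reasons compete with one another. Each agent must vary enough that its deviations are taken seriously, yet it can vary only with the things it cares about.

The result has limits. If all domains are fixed in advance, existence of a strict equilibrium is decidable, since it is a finite disjunction of systems of polynomial inequalities. Our graphs have an unbounded number of agents, some actions are observed without noise, and the senders' concerns form cycles. We have proved nothing about graphs that lack these features. Nor does the theorem cover mixed equilibria, or sequential equilibria that rely on one favorable interpretation of surprises.

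The cycles seem the most interesting of these features. Pfeffer and Gal's definition of an effective decision allows circular reasons, and our construction relies on them. It would be good to know whether realizability becomes decidable for games whose relevance graph is acyclic.

## References

Antos, D., and Pfeffer, A. 2008. Identifying reasoning patterns in games. In *Uncertainty in Artificial Intelligence*.

Bagwell, K. 1995. Commitment and observability in games. *Games and Economic Behavior* 8:271–280.

Bose, R. C.; Shrikhande, S. S.; and Parker, E. T. 1960. Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture. *Canadian Journal of Mathematics* 12:189–203.

Bridson, M. R., and Wilton, H. 2015. The triviality problem for profinite completions. *Inventiones Mathematicae* 202:839–874.

Dougherty, R., and Zeger, K. 2006. Nonreversibility and equivalent constructions of multiple-unicast networks. *IEEE Transactions on Information Theory* 52:5067–5077.

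Everitt, T.; Carey, R.; Langlois, E.; Ortega, P. A.; and Legg, S. 2021. Agent incentives: A causal perspective. In *AAAI Conference on Artificial Intelligence*.

Hammond, L.; Fox, J.; Everitt, T.; Carey, R.; Abate, A.; and Wooldridge, M. 2023. Reasoning about causality in games. *Artificial Intelligence* 320:103919.

Koller, D., and Milch, B. 2001. Multi-agent influence diagrams for representing and solving games. In *International Joint Conference on Artificial Intelligence*.

Kreps, D. M., and Wilson, R. 1982. Sequential equilibria. *Econometrica* 50:863–894.

Kühne, L., and Yashfe, G. 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. 2022. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

Milch, B., and Koller, D. 2008. Ignorable information in multi-agent scenarios. Technical report, MIT CSAIL.

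Pfeffer, A., and Gal, Y. 2007. On the reasoning patterns of agents in games. In *AAAI Conference on Artificial Intelligence*, 102–109.

Riis, S. 2007. Graph entropy, network coding and guessing games. arXiv:0711.4175.

Riis, S. 2026. Finite bijectivity of term maps and a one-unit gap in dispersion. arXiv:2612.09162.

Ritzberger, K., and Weibull, J. W. 1995. Evolutionary selection in normal-form games. *Econometrica* 63:1371–1399.

Slobodskoi, A. M. 1981. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20:139–156.

Tarry, G. 1900. Le problème des 36 officiers. *Comptes Rendus de l'Association Française pour l'Avancement des Sciences*.

Ummels, M., and Wojtczak, D. 2011. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science* 7(3).

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. In *AAAI Conference on Artificial Intelligence*.
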